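# Tight Bounds on Exact Formulations of the Screening Cut Closure for Sparse Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening Cut Generation, due to Tan and Wang, turns one relaxation solution of $k$-sparse ridge regression with $d$ features into a large family of cuts. Its authors leave the closure of this family as an open question. We determine the worst-case exponent of the size of an exact formulation of that closure. For fixed $\ell\ge3$ and unrestricted $k$, the cuts with at most $\ell$ variables have a linear extended formulation of size $O(d^{\lceil \ell/2\rceil}\log d)$. For fixed $k\ge3$, the cuts of all lengths have one of size $O(d^{\lceil k/2\rceil}\log d)$. Our main result is that both exponents are optimal among formulations that keep every fractional point of the closure. The lower bounds use no complexity assumption, hold for every ridge parameter, and allow second-order cones of any dimension and semidefinite blocks of order $d^{o(1)}$. When $k$ and $\ell$ are both fixed, size $O(d^6\log d)$ always suffices.

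## 1 Introduction

Sparse ridge regression selects at most $k$ of $d$ features while shrinking their coefficients. For a convex loss $\mathcal L$ and a parameter $\gamma>0$, it reads

$$v^*:=\min_{\beta\in\mathbb R^d}\ \mathcal L(\beta)+\gamma\|\beta\|_2^2\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{$\mathcal P$}$$

Exact methods encode the support by $z\in\{0,1\}^d$, and safe screening fixes some entries of $z$ before branching. Screening Cut Generation (SCG) of Tan and Wang [21] goes further and rules out joint assignments of several entries.

The price is the number of cuts. Listing those of length $\ell$ with the procedure of [21] has a worst-case cost of order $d^\ell$, so that work keeps only a small selection. Its first open question concerns the closure of all minimal cuts. Auxiliary variables can replace a long list of cuts by a short system, which leads to the following question:

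> *How small can a convex formulation be if it has exactly the strength of all screening cuts, or of all short ones?*

We show that the exponent of enumeration can be halved and rounded up. In the worst case, linear and second-order cone formulations can do no better, even with small semidefinite blocks added.

### 1.1 Main Contributions & Paper Organization

Section 2 reviews related work and the SCG rule. Section 3.1 defines closures and formulations. Section 3.2 constructs linear formulations, and Section 3.3 gives matching lower bounds, which are the main contribution. Section 3.4 shows that the exponent stays bounded if length and sparsity are both fixed. The worst-case sizes are as follows.

| Cuts | Fixed parameters | Upper bound | Lower bound |
|---|---|---|---|
| length $\le\ell$ | $\ell\ge3$ | $O(d^{\lceil\ell/2\rceil}\log d)$ | $d^{\lceil\ell/2\rceil-o(1)}$, at $k=\lfloor d/3\rfloor$ |
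| all lengths | $k\ge3$ | $O(d^{\lceil k/2\rceil}\log d)$ | $d^{\lceil k/2\rceil-o(1)}$ |
| length $\le\ell$ | $k$ and $\ell$ | $O(d^6\log d)$ | not studied |

The lower bounds apply to exact formulations of depth $d^{o(1)}$ (Definition 2). All proofs are in Appendix A.

### 1.2 Notation

We write $[d]:=\{1,\dots,d\}$, $[0]:=\emptyset$ and $x(I):=\sum_{i\in I}x_i$. The Hadamard product is $\circ$, and $\mathbb F_p$ is the field with $p$ elements. For $v\in\mathbb F_p^n$ and a vector $x$ over $\mathbb F_p$, put $v\otimes x:=(v_1x,\dots,v_nx)$. Constants in $O(\cdot)$ may depend on the parameters declared fixed.

## 2 Preliminary & Literature Review

The relevant work falls into three categories.

The first derives screening rules from relaxations. Atamtürk and Gómez [3] fix single variables using the perspective relaxation, and Tan and Wang [21] extend this to cuts on several variables. Hou, Nguyen, Toh and Wang [16] obtain cuts of the same form from a semidefinite relaxation. *Our subject is the convex set that these cuts define together.*

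The second studies extended formulations of knapsack-type polytopes. Pokutta and Van Vyve [18] and Avis and Tiwary [5] prove superpolynomial lower bounds, and a recent preprint [22] obtains an exponent linear in the number of items. Gajarský, Hliněný and Tiwary [13] prove a bound with exponent $\Omega(\sqrt k)$ for independent sets of fixed size $k$. Bazzi, Fiorini, Huang and Svensson [7] give quasi-polynomial relaxations that imply all cover inequalities but need not equal their closure. *In contrast, we find the exact exponent for each fixed length or sparsity.* This exponent is familiar from meet-in-the-middle search [15] and from Erickson's bound for $\ell$-SUM in restricted decision trees [10]. The latter concerns a different model and gives no bound on formulations.

The third limits conic formulations through their faces. Fawzi [11] and Averkov [4] treat small semidefinite blocks, and Saunderson [20] treats products of cones with short chains of faces. *We adopt this last model and count the constraints it requires.*

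We now recall SCG. The perspective relaxation of $(\mathcal P)$ and its Fenchel dual are

$$v_{\tt conic}:=\min_{\beta,z}\ \mathcal L(\beta)+\gamma\sum_i\frac{\beta_i^2}{z_i}=\max_p\min_{\beta,z}\ \mathcal L(\beta)+\gamma\sum_i\Big(p_i\beta_i-\frac{p_i^2z_i}4\Big),$$

where $z$ ranges over $\mathcal Z:=\{z\in[0,1]^d: z([d])\le k\}$. Let $\hat p$ be an optimal dual solution and put $\hat w:=\hat p\circ\hat p$. Order the features so that $\hat w_1\ge\dots\ge\hat w_d$. Given an upper bound $v_{\tt ub}\ge v^*$, set

$$c:=\hat w([k])-\tfrac4\gamma\,(v_{\tt ub}-v_{\tt conic}).$$

**Proposition 1** (Restatement of [21, Theorem 1]). *Let $S,N\subseteq[d]$ be disjoint with $|S|\le k$. Suppose that $\hat w(Y)<c$ whenever $S\subseteq Y\subseteq[d]\setminus N$ and $|Y|\le k$. Then every optimal solution of $(\mathcal P)$ satisfies*

$$\sum_{i\in S}(1-z_i)+\sum_{i\in N}z_i\ge1.\tag{1}$$

The heaviest such $Y$ is the set $S\cup C$ of [21]. We call $(S,N)$ a *valid cut* of *length* $|S|+|N|$. It is *exclusive* if $N=\emptyset$ and *inclusive* if $S=\emptyset$.

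## 3 Main Results

### 3.1 Screening Closures & Their Formulations

**Definition 1** (Screening closure). The set $\mathcal R_\ell$ consists of all $z\in\mathcal Z$ that satisfy every valid cut of length at most $\ell$. The *full closure* is $\mathcal R_d$.

On $[0,1]^d$, shrinking $S$ or $N$ strengthens (1). Hence $\mathcal R_d$ is also the closure of the minimal cuts of [21].

**Definition 2** (Size and depth). A *formulation* of a convex set $Q$ is a representation

$$Q=\{\pi(\omega):\ \omega\in E,\ A_\tau(\omega)\in K_\tau\ \text{for all }\tau\in[M]\},$$

where $E$ is a finite-dimensional affine space, the maps $\pi$ and $A_\tau$ are affine, and each $K_\tau$ is a finite-dimensional convex set. Its *size* is $M$. It has *depth* $\kappa\ge1$ if every chain of nonempty faces of every $K_\tau$ has at most $\kappa$ strict inclusions.

A linear inequality has depth $1$, a second-order cone of any dimension has depth $2$, and a semidefinite block of order $s$ has depth $s$. Any convex subset of $\mathbb R^s$ has depth at most $s$, which covers exponential and power cones. Equations and auxiliary variables are free.

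As in [21, Proposition 4], it suffices to consider cuts that split a light support at one position.

**Claim 1.** *Let $\hat w(Y)<c$, $|Y|\le k$ and $0\le j\le d$, where $|Y|=k$ or $j=d$. Then the* split cut *$(Y\setminus[j],\ [j]\setminus Y)$ is valid. Conversely, for every valid cut $(S,N)$ there is a split cut $(S',N')$ with $S'\subseteq S$ and $N'\subseteq N$. It can be chosen with $j\in Y\cup\{0\}$ whenever $|Y|=k$.*

The proof is in Appendix A.1.

### 3.2 Formulations by Meeting in the Middle

**Theorem 1** (Upper bounds). *For every instance and every $v_{\tt ub}\ge v^*$:*

*(a) for fixed $\ell$, the closure $\mathcal R_\ell$ has a linear formulation of size $O(d^{\lceil\ell/2\rceil}\log d)$, uniformly in $k$;*

*(b) for fixed $k$, the closure $\mathcal R_d$ has a linear formulation of size $O(d^{\lceil k/2\rceil}\log d)$.*

The proof, in Appendix A.2, expresses the two sorted lists of Horowitz and Sahni [15] as linear constraints. It also covers cuts in which both $S$ and $N$ are nonempty.

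### 3.3 Matching Lower Bounds

**Theorem 2** (Lower bounds). *Let $\gamma>0$. In each case below there is a least-squares instance with orthogonal design for which the statement holds with $v_{\tt ub}=v^*$.*

*(a) Fix $\ell\ge3$. Let $k$ be sufficiently large and $d\ge3k$. Suppose that a convex set $Q\supseteq\mathcal R_\ell$ satisfies all valid exclusive cuts of length $\ell$. Then every formulation of $Q$ of depth $\kappa$ has size at least*

$$k^{\lceil\ell/2\rceil-o(1)}\,\kappa^{-\ell^2}.$$

*(b) Fix $k\ge3$ and let $d$ be sufficiently large. Suppose that a convex set $Q\supseteq\mathcal R_d$ satisfies all valid inclusive cuts. Then every formulation of $Q$ of depth $\kappa$ has size at least*

$$d^{\lceil k/2\rceil-o(1)}\,\kappa^{-k^2}.$$

*The $o(1)$ terms are $O((\log k)^{-1/3})$ and $O((\log d)^{-1/3})$, respectively, and do not depend on $\kappa$ or $\gamma$.*

The proof is in Appendix A.6. Taking $Q$ to be the closure itself, with $k=\lfloor d/3\rfloor$ in (a), shows that both exponents of Theorem 1 are optimal. For example, cuts of length at most three have worst-case exponent $2$. At sparsity $k=10$, the value used in the experiments of [21], the full closure has worst-case exponent $5$.

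The proof has three ingredients. The first is a bound for inequalities indexed by a code. Fix $r\ge2$, put $n:=2r-1$, and let $p>n$ be prime. Let $\mathcal C\subseteq\mathbb F_p^n$ be the Reed–Solomon code obtained by evaluating the polynomials of degree less than $r$ at $1,\dots,n$. A nonzero word has at most $r-1$ zero entries, and thus at least $r$ nonzero entries.

For a finite vector space $V$ over $\mathbb F_p$, let $\mathcal C(V):=\mathcal C\otimes V\subseteq V^n$. It has $|V|^r$ words, and every linear functional on $V$, applied entrywise, maps it into $\mathcal C$. A real function on $V^n$ is *additive* if it has the form $f(e)=\sum_jf_j(e_j)$, with arbitrary functions $f_j$.

**Proposition 2.** *Let $V=\mathbb F_p^m$, where $m$ is sufficiently large in terms of $r$. Let $(s_e)_{e\in\mathcal C(V)}$ be affine functions that are nonnegative on a convex set $Q$. Suppose that for every additive $f$ that is nonnegative on $\mathcal C(V)$, some $z^f\in Q$ satisfies*

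$$s_e(z^f)=0\iff f(e)=0\qquad\text{for all }e\in\mathcal C(V).$$

*Then every formulation of $Q$ of size $M$ and depth $\kappa$ satisfies*

$$M\kappa^{nr+1}\ge2^{-m}p^{\,rm-O(\sqrt m)},$$

*where the implied constant depends only on $r$.*

**High-level idea.** Suppose that there are far fewer constraints than codewords. A sampling argument then finds a word $e$ and a structured set $Z(e)$ such that tightness on $Z(e)$ forces tightness at $e$. On the other hand, two nonzero words of $\mathcal C$ cannot have disjoint supports, because $2r>n$. This yields a nonnegative additive function that vanishes on $Z(e)$ but not at $e$, a contradiction.

The full proof is in Appendix A.3. It borrows the sampling lemma of Clarkson [9], in the form of Gärtner and Welzl [14]. It also exposes a random subspace one vector at a time, as in the analysis of linear hashing by Alon et al. [2].

The second ingredient encodes the code in one integer equation. It uses the standard passage between vector sums and integer sums by guessing carries; see [1].

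**Claim 2.** *Let $\ell\in\{n,n+1\}$ and $V=\mathbb F_p^m$. There are $D\le\ell(2^{r^2}p)^m$ items, divided into $\ell$ nonempty blocks, with positive integer costs $a_i$ and an integer $b$. Items in the first $n$ blocks have labels in $V$, and the following hold.*

1. *Every set of at most $\ell-1$ items costs less than $b$.*
2. *Every $\ell$-set of cost $b$ has one item in each block. Reading its labels is a bijection from these sets to $\mathcal C(V)$. We write $I_e$ for the set corresponding to $e$.*
3. *Costs in block $\ell$ are distinct and exceed all other costs. Every $\ell$-set of cost at least $b$ meets block $\ell$.*

The third ingredient realizes prescribed scores and a prescribed gap.

**Claim 3.** *Let $w_1\ge\dots\ge w_d>0$ with $w_k=w_{k+1}=1$, and let $0<g\le1/(4\gamma)$. There is $y\in\mathbb R^d$ such that the loss $\mathcal L(\beta)=\|y-\beta\|_2^2$ gives $\hat w=w$ and $\frac4\gamma(v^*-v_{\tt conic})=g$.*

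The two claims are proved in Appendices A.4 and A.5.

**Remark 1.** Theorem 2 measures the cost of describing the cuts; its regression instances are themselves easy to solve. It requires $Q$ to contain the whole closure. It therefore does not apply to approximate descriptions, or to relaxations such as those of [7] that may remove further fractional points.

### 3.4 Short Cuts With Fixed Sparsity

Theorem 2(a) lets $k$ grow, and Theorem 2(b) uses long cuts. The exponent cannot be unbounded without one of these features.

**Proposition 3.** *For fixed $\ell$ and every instance, $\mathcal R_\ell$ has a linear formulation of size $O(k^{2\ell-2}d^6\log d)$.*

The proof is in Appendix A.7. The key fact is that a point of $\mathcal Z$ has fewer than $2k$ entries above $1/2$.

## 4 Conclusion & Future Directions

We have determined the worst-case exponents of exact formulations of the SCG closure, among formulations of depth $d^{o(1)}$. They are $\lceil\ell/2\rceil$ for fixed length $\ell\ge3$ with unrestricted sparsity, and $\lceil k/2\rceil$ for fixed sparsity $k\ge3$ with unrestricted length. Linear constraints attain both.

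Three questions remain. The first is the exponent for semidefinite formulations with one large block, where Theorem 2 is weak. The second is the exact joint dependence on $k$ and $d$, for which Proposition 3 is unlikely to be sharp. The third is whether scores arising from random designs have smaller closures.

## Appendix A. Proofs in Section 3

### A.1 Proof of Claim 1

Since $\hat w$ is nonnegative and sorted, a heaviest support allowed by $(S,N)$ is $S\cup C$. Here $C$ consists of the first $k-|S|$ indices outside $S\cup N$, or of all of them if there are fewer. For a split cut this support is $Y$, so the cut is valid.

Conversely, let $(S,N)$ be valid and put $Y:=S\cup C$. If $|Y|<k$, then $Y=[d]\setminus N$, and we take $j=d$. Otherwise take $j=\max(C\cup\{0\})$. By the choice of $C$, we have $[j]\setminus Y\subseteq N$ and $Y\setminus[j]\subseteq S$. ∎

### A.2 Proof of Theorem 1

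**Lemma 1.** *Fix $s\ge1$. Let $\psi_{t,i}$ be affine functions of $z$, let $a_{t,i}\in\mathbb R\cup\{-\infty\}$, and let $g\in\mathbb R$. The system*

$$\sum_{t=1}^s\psi_{t,i_t}(z)\ge0\quad\text{for all }i_1<\dots<i_s\text{ in }[d]\text{ with }\sum_{t=1}^sa_{t,i_t}>g$$

*has a linear formulation of size $O(d^{\lceil s/2\rceil}\log d)$.*

*Proof.* First consider a product $\mathcal A\times\mathcal B$ of a list of prefixes and a list of suffixes. Write $a(\cdot)$ and $\psi(\cdot)$ for the sums over a prefix or suffix. Sort the suffixes as $B_1,B_2,\dots$ by nondecreasing $a(B_i)$. For $A\in\mathcal A$, let $i(A)$ be the first index with $a(A)+a(B_i)>g$, and discard $A$ if there is none. Introduce variables $\xi_i$ with

$$\xi_i\le\xi_{i+1},\qquad\xi_i\le\psi(B_i),\qquad\psi(A)+\xi_{i(A)}\ge0.$$

These constraints imply all required inequalities for $\mathcal A\times\mathcal B$. Conversely, if those inequalities hold, then $\xi_i=\min_{i'\ge i}\psi(B_{i'})$ is feasible. The size is at most $|\mathcal A|+2|\mathcal B|$.

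It remains to partition the increasing tuples into products. If $s=2r-1$, group them by $i_r$. This gives $d$ products whose lists have at most $d^{r-1}$ entries.

If $s=2r$, take a balanced binary tree of intervals of $[d]$. Group the tuples by the node $J$ whose left child contains $i_r$ and whose right child contains $i_{r+1}$. Each group is a product whose lists have at most $|J|d^{r-1}$ entries, and $\sum_J|J|=O(d\log d)$. ∎

By Claim 1, only split cuts need to be imposed.

**Part (a).** Fix $s=|S|$ and $\nu=|N|$ with $1\le s+\nu\le\ell$. The empty cut is never valid. A split cut with these cardinalities has $j=\min\{d,k-s+\nu\}$. For this $j$, the split cuts are exactly the pairs of these cardinalities with

$$N\subseteq[j],\qquad S\subseteq[d]\setminus[j],\qquad\hat w(N)-\hat w(S)>\hat w([j])-c.\tag{2}$$

Lemma 1 applies, with weights $-\infty$ enforcing the two inclusions. There are $O(1)$ pairs $(s,\nu)$.

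**Part (b).** Let $Y=\{i_1<\dots<i_k\}$ and $j=i_t$, where $0\le t\le k$ and $i_0:=0$. The split cut is

$$z([i_t])-z(Y)+k-t-1\ge0.$$

For each $t$, these inequalities over all $Y$ with $\hat w(Y)<c$ form a system as in Lemma 1. For each cardinality $1\le|Y|<k$, so do the cuts $z([d])-z(Y)-1\ge0$. The set $Y=\emptyset$ gives at most one more inequality.

In both parts, $\mathcal Z$ adds $2d+1$ inequalities. ∎

### A.3 Proof of Proposition 2

**Lemma 2.** *Let $U$ be a finite vector space over $\mathbb F_p$. Consider finitely many pairs $(v^\sigma,y_\sigma)\in(\mathcal C\setminus\{0\})\times U$ such that any $n$ or fewer of the $y_\sigma$ are linearly independent. There is an additive $\phi$ that is nonnegative on $\mathcal C(U)$, positive at $0$, and zero at every $v^\sigma\otimes y_\sigma$.*

*Proof.* Set $\phi_j(0):=1$. Whenever $v_j^\sigma\ne0$, set

$$\phi_j(v^\sigma_jy_\sigma):=1-\frac n{|\operatorname{supp}v^\sigma|}>-1.$$

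These arguments are distinct by linear independence. Set $\phi_j:=n$ at all other arguments. Then $\phi(0)=n$ and $\phi(v^\sigma\otimes y_\sigma)=0$. Any word that uses one of the other arguments has $\phi>0$.

Now let $e\ne0$ be a codeword whose nonzero entries all have the form $e_j=v_j^\sigma y_\sigma$. Let $J_\sigma$ be the set of nonzero positions that use $\sigma$. At most $n$ indices $\sigma$ occur. For each of them, some linear functional equals $1$ on $y_\sigma$ and $0$ on the other vectors that occur. It maps $e$ to a word of $\mathcal C$ that has support $J_\sigma$ and agrees with $v^\sigma$ there.

Hence $|J_\sigma|\ge r$. Two words of $\mathcal C$ that agree in $r$ positions are equal, so this word is $v^\sigma$. Since $2r>n$, only one $\sigma$ occurs. Thus $e=v^\sigma\otimes y_\sigma$ and $\phi(e)=0$. ∎

Fix a formulation of $Q$, and let $\Omega$ be the set of feasible $\omega$.

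**Step 1: faces record tightness.** Let $\Omega_e:=\{\omega\in\Omega:s_e(\pi(\omega))=0\}$. Taking $f=0$ shows that these convex sets have a common point. Choose $\omega_e$ in the relative interior of $\Omega_e$. Let $F_\tau(e)$ be the face of $K_\tau$ that has $A_\tau(\omega_e)$ in its relative interior; every point of a convex set has a unique such face [19, Theorem 18.2]. For $\omega\in\Omega$, we claim that

$$\omega\in\Omega_e\iff A_\tau(\omega)\in F_\tau(e)\ \text{ for all }\tau.\tag{3}$$

Put $\omega':=\omega_e+\varepsilon(\omega_e-\omega)$ for small $\varepsilon>0$. If $\omega\in\Omega_e$, then $\omega'\in\Omega_e$, and the face property gives the right side of (3). If the right side holds, then $\omega'\in\Omega$. In that case $0\le s_e(\pi(\omega'))=-\varepsilon s_e(\pi(\omega))$, so $\omega\in\Omega_e$.

For a set $Z$ of codewords, write $F_\tau(Z):=\bigcap_{e\in Z}F_\tau(e)$. For fixed $\tau$, all these sets are faces with a common point. We will use the following consequence of depth $\kappa$.

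> **(H)** In any finite list of these faces, at most $\kappa$ members fail to contain the intersection of the other members.

Indeed, start with $K_\tau$ and intersect with such members one at a time. This gives a strictly decreasing chain of nonempty faces.

**Step 2: sampling.** Put

$$t:=\lceil\sqrt m\rceil,\qquad T:=\kappa p^{\,r+(2r+2)t},\qquad T':=\kappa p^{(2r+3)t}.$$

Let $q$ be the least integer with $p^q\ge p^{n+1}(T')^n$. We will prove

$$p^{rm}\le M\kappa\,2^mp^{\,r(q+t)}.\tag{4}$$

Since $p^q\le\kappa^np^{O(\sqrt m)}$, this implies the proposition. We may assume $M\le p^{rm}$ and $q<m$, because (4) is immediate otherwise.

Run $h:=m-q$ rounds. In round $i$, draw a vector $x_i$ and vectors $y_{i,v,s}$ for all $v\in\mathcal C\setminus\{0\}$ and $s\in[T]$. All draws are independent and uniform in $V$. Let $L_i:=\operatorname{span}(x_1,\dots,x_i)$, with $L_0:=\{0\}$.

Fix $\tau$ and $e$, and define

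$$G_{i,v}(x):=F_\tau\big(e+v\otimes x+\mathcal C(L_{i-1})\big).$$

Call round $i$ *exceptional* for $(\tau,e)$ if, for some $v\ne0$,

$$G_{i,v}(x_i)\not\supseteq\bigcap_{s\in[T]}G_{i,v}(y_{i,v,s}).$$

Condition on the earlier rounds and fix $v$. The $T+1$ faces in this display are independent and identically distributed. By (H) and symmetry, the displayed event has probability at most $\kappa/(T+1)$. Thus round $i$ is exceptional with conditional probability at most $p^r\kappa/T=p^{-(2r+2)t}$. The probability that some pair $(\tau,e)$ has at least $t$ exceptional rounds is therefore at most

$$Mp^{rm}\,2^m\,p^{-(2r+2)t^2}\le p^{-m}.$$

For large $m$, the number of vectors $y_{i,v,s}$ is at most $mp^rT\le T'$. Any specified $n$ of them, together with $x_1,\dots,x_h$, are linearly dependent with probability at most $p^{n-q}$. A union bound over all choices gives at most $(T')^np^{n-q}\le1/p$.

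We can therefore fix an outcome with three properties:

- every pair $(\tau,e)$ has fewer than $t$ exceptional rounds;
- the vectors $x_1,\dots,x_h$ are linearly independent;
- any $n$ of the vectors $y_{i,v,s}$ are linearly independent modulo $L_h$.

**Step 3: every word is separated by some constraint.** Define

$$Z(e):=\bigcup_{i,v,s}\big(e+v\otimes y_{i,v,s}+\mathcal C(L_h)\big).$$

Say that $\tau$ *separates* $e$ if $F_\tau(e)\not\supseteq F_\tau(Z(e))$.

Apply Lemma 2 in $U=V/L_h$ to the pairs $(v,\bar y_{i,v,s})$, where bars denote images in the quotient. The function $f(e'):=\phi(\bar e'-\bar e)$ is additive and nonnegative on $\mathcal C(V)$. It is positive at $e$ and zero on $Z(e)$.

Choose $\omega\in\Omega$ with $\pi(\omega)=z^f$. By (3), $A_\tau(\omega)\in F_\tau(Z(e))$ for all $\tau$, while $A_\tau(\omega)\notin F_\tau(e)$ for some $\tau$. That $\tau$ separates $e$.

**Step 4: each constraint separates few words.** Fix $\tau$ and a complement $W$ of $L_h$ in $V$. Every word has a unique expansion

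$$e=e^0+\sum_{i=1}^hv^i\otimes x_i,\qquad e^0\in\mathcal C(W),\quad v^i\in\mathcal C.$$

Classify the words separated by $\tau$ according to $e^0$, the set $J$ of their exceptional rounds, and $(v^i)_{i\in J}$. There are at most $p^{rq}\,2^m\,p^{rt}$ classes.

Let $e\ne e'$ lie in the same class, and let $i$ be the last index at which their expansions differ. Then $i\notin J$, and $e'\in e+v\otimes x_i+\mathcal C(L_{i-1})$ for some $v\ne0$. Since round $i$ is not exceptional for $(\tau,e)$,

$$F_\tau(e')\supseteq G_{i,v}(x_i)\supseteq\bigcap_sG_{i,v}(y_{i,v,s})\supseteq F_\tau(Z(e)).$$

Thus the faces of all other words in the class contain $F_\tau(Z(e))$, whereas $F_\tau(e)$ does not. This holds for every $e$ in the class, so (H) bounds the class size by $\kappa$. Summing over classes and constraints, and using Step 3, gives (4). ∎

### A.4 Proof of Claim 2

Let $H$ be the $(r-1)\times n$ integer matrix of $r$-th differences: $H_{i,i+j}=(-1)^j\binom rj$ for $0\le j\le r$, and all other entries are zero. Modulo $p$ it has full row rank and annihilates $\mathcal C$, so its kernel is $\mathcal C$. Write $H_j$ for its columns, and identify $V$ with $\{0,\dots,p-1\}^m$.

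A word $e$ lies in $\mathcal C(V)$ exactly when $\sum_jH_je_j^\top=pX$ for some integer matrix $X$. This matrix is then unique, and its entries are less than $2^{r-1}$ in absolute value.

Each item receives an $(r-1)\times m$ matrix.

- Block $j<n$ has one item for each label $x\in V$, with matrix $H_jx^\top$.
- Block $n$ has one item for each label $x$ and each integer matrix $X$ in the above range, with matrix $H_nx^\top-pX$.
- If $\ell=n+1$, block $\ell$ has a single item, with matrix $0$.

There are at most $\ell(2^{r^2}p)^m$ items. Selections of one item per block whose matrices sum to zero correspond bijectively to codewords. The matrices in block $n$ are distinct, because $H_n$ has an entry $\pm1$.

Let $B:=2^{r+1}p$ and $R:=B^{(r-1)m}$. Read the entries of the matrix of item $i$ as signed digits in base $B$. This gives an integer $\eta_i$ with $|\eta_i|<R$. A matrix whose entries are less than $B$ in absolute value encodes $0$ only if it is zero, as its lowest nonzero digit shows. This applies both to the sum of a selection and to the difference of two items.

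Put $\Lambda:=3\ell^2R(\ell+1)^{\ell-1}$ and define

$$a_i:=\Lambda+2\ell R(\ell+1)^{j-1}+\eta_i\quad(i\text{ in block }j),\qquad b:=\ell\Lambda+2\ell R\sum_{j=1}^\ell(\ell+1)^{j-1}.$$

Then $\Lambda<a_i<(1+1/\ell)\Lambda$, which gives property 1. If an $\ell$-set $I$ has $n_j$ items in block $j$, then

$$a(I)-b=\eta(I)+2\ell R\sum_j(n_j-1)(\ell+1)^{j-1},\qquad|\eta(I)|<\ell R.$$

This vanishes exactly when both terms vanish. By uniqueness of expansions in base $\ell+1$, that means $n_j=1$ for all $j$ and $\eta(I)=0$. This proves property 2.

If $n_\ell=0$, the sum over $j$ is a negative integer, so $a(I)<b$. The offsets place block $\ell$ above all other blocks, and its values $\eta_i$ are distinct. This proves property 3. ∎

### A.5 Proof of Claim 3

Choose $\theta\in(0,1/2)$ with $\theta^2\big(\frac1\gamma+\frac1{\gamma+1}\big)=g$. Set

$$\hat z:=(\underbrace{1,\dots,1}_{k-1},\,1-\theta,\,\theta,\,0,\dots,0),\qquad y_i:=\tfrac12(\gamma+\hat z_i)\sqrt{w_i}.$$

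Minimizing the perspective objective over $\beta$ leaves the strictly convex function

$$\Phi(z)=\sum_i\frac{\gamma y_i^2}{\gamma+z_i},\qquad\text{with}\quad\nabla\Phi(\hat z)=-\frac\gamma4w.$$

Since $\hat z$ maximizes $w^\top z$ over $\mathcal Z$, it is the unique minimizer of $\Phi$ there. The corresponding coefficients are $\hat\beta_i=y_i\hat z_i/(\gamma+\hat z_i)$. Stationarity in $\beta$ forces $\gamma\hat p=2(y-\hat\beta)$, so $\hat p_i=\sqrt{w_i}$ and $\hat w=w$.

The entries of $y$ are positive and nonincreasing, so $[k]$ is an optimal support for $(\mathcal P)$. Its indicator differs from $\hat z$ in only two coordinates. Hence

$$\frac4\gamma(v^*-v_{\tt conic})=\frac{(\gamma+1-\theta)^2}{\gamma+1}+\frac{(\gamma+\theta)^2}\gamma-(2\gamma+1)=g.\qquad∎$$

### A.6 Proof of Theorem 2

**The instance.** In part (a), put $D_0:=k$. In part (b), put $\ell:=k$ and $D_0:=\lfloor d/4\rfloor$. Let $r:=\lceil\ell/2\rceil$. By Bertrand's postulate, choose a prime $p$ with $\log_2p=(\log_2D_0)^{1/3}+O(1)$. Let $m$ be the largest integer with $\ell(2^{r^2}p)^m\le D_0$. Then $m=\Theta((\log D_0)^{2/3})$ and

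$$2^{-m}p^{\,rm-O(\sqrt m)}\ge D_0^r\,2^{-O((\log D_0)^{2/3})}.\tag{5}$$

Take the $D\le D_0$ items of Claim 2 as features, and add $d-D$ *free* features of cost $a_i=0$. There are at least $2k$ free features. Order all features by nondecreasing cost. Put $g:=\min\{1/2,1/(4\gamma)\}$, and apply Claim 3 with

$$w_i:=1-\frac{g\,a_i}{b-1/2}.$$

For $v_{\tt ub}=v^*$ we get $c=k-g$. Therefore, for $|Y|\le k$,

$$\hat w(Y)<c\iff|Y|<k\ \text{ or }\ a(Y)\ge b.\tag{6}$$

We have $nr+1\le\ell^2$. In view of (5), it remains to verify the hypothesis of Proposition 2.

Let $f$ be additive and nonnegative on $\mathcal C(V)$. An item $i$ of block $j\le n$ with label $x$ gets the value $\varphi_i:=f_j(x)$. The extra item, if present, gets the value $0$. For small $\varepsilon>0$, define

$$\alpha_i:=(a_i+\varepsilon\varphi_i)/b$$

on the items. Then $0<\alpha_i<1$, and $\alpha$ is increasing on block $\ell$. Moreover,

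$$\alpha(I_e)=1+\frac\varepsilon bf(e),\qquad\alpha(I)\ge1\ \text{ for every $\ell$-set $I$ of items with }a(I)\ge b.\tag{7}$$

For the second assertion, use $f\ge0$ if $a(I)=b$, and the smallness of $\varepsilon$ if $a(I)\ge b+1$.

**Part (a).** By (6), each $(I_e,\emptyset)$ is a valid exclusive cut of length $\ell$. Let $s_e$ be its slack in (1). Set $z^f_i:=1-\alpha_i$ on the items and $z^f_i:=0$ on the free features. Since $D\le k$, this point lies in $\mathcal Z$.

Let $(S,N)$ be any valid cut of length at most $\ell$. At least $2k-\ell\ge k$ free features lie outside $S\cup N$, so they can complete $S$ to a $k$-set. By (6), $a(S)\ge b$. Property 1 of Claim 2 then shows that $S$ consists of $\ell$ items and that $N=\emptyset$.

The left side of (1) at $z^f$ is thus $\alpha(S)\ge1$. Hence $z^f\in\mathcal R_\ell\subseteq Q$. By (7), $s_e(z^f)=\varepsilon f(e)/b$, as required.

**Part (b).** By Claim 1 and (6), the inclusive cut with $N=[\max I_e]\setminus I_e$ is valid. Let $s_e$ be its slack. Block $k$ occupies the final indices. Put $\rho:=1/(2D)$ and $\alpha_{d+1}:=1$, and define $z=z^f$ on the items by

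$$z_i:=\begin{cases}\rho(1-\alpha_i)&\text{outside block }k,\\ \rho(\alpha_{i+1}-\alpha_i)&\text{in block }k.\end{cases}$$

Give the free features equal values so that $z([d])=1+(k-1)\rho$.

The items have total mass at most $1/2$, and $k\le D$. So the free features have total mass between $1/2$ and $3/2$. There are at least $3D$ of them. It follows that $0\le z_i\le\rho$ for every $i$, and that $z\in\mathcal Z$.

By Claim 1, it suffices to check the following split cuts $(S,N)$.

1. If $|Y|<k$, then $z([d]\setminus Y)\ge1+(k-1)\rho-(k-1)\rho=1$.
2. If $|Y|=k$ and $|S|\ge2$, the left side of (1) is at least $2(1-\rho)\ge1$.
3. If $|Y|=k$ and $|S|=1$, then $Y$ has no free feature, by (6) and property 1. Since $j\in Y$, the set $N$ contains all free features. The left side of (1) is at least $(1-\rho)+1/2\ge1$.
4. If $|Y|=k$ and $S=\emptyset$, then $Y$ again consists of items, and $j=\max Y$ lies in block $k$ by property 3.

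In the last case, telescoping gives $\sum_{i\ge j}z_i=\rho(1-\alpha_j)$. Every item satisfies $z_i\le\rho(1-\alpha_i)$, so

$$z([j]\setminus Y)\ge1+(k-1)\rho-\rho\sum_{i\in Y}(1-\alpha_i)=1+\rho\,(\alpha(Y)-1)\ge1.$$

Hence $z^f\in\mathcal R_d\subseteq Q$. For $Y=I_e$, only $j$ lies in block $k$, and the first inequality is an equality. Thus $s_e(z^f)=\rho\varepsilon f(e)/b$, as required. ∎

**Remark 2.** The many ties in $w$ are not essential. No set of at most $k$ features has weight exactly $c$, so small perturbations of $w$ preserve the valid cuts. Claim 3 needs only the tie $w_k=w_{k+1}$, and that tie occurs whenever $v^*>v_{\tt conic}$ [3].

### A.7 Proof of Proposition 3

Fix one of the $O(1)$ families (2), for which $j\le k+\ell$. Call $I$ *admissible* if $|I\cap[j]|=\nu$ and $|I\setminus[j]|=s$. Put $u_i:=z_i$ for $i\le j$ and $u_i:=1-z_i$ for $i>j$. For suitable reals $a_i$ and $g$, the family reads

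$$u(I)\ge1\quad\text{for all admissible $I$ with }a(I)>g.$$

**Integer data.** Consider the linear system in $(a',g')$ that requires $a'(I)-g'\ge1$ for these sets and $a'(I)-g'\le0$ for the other admissible sets. It is feasible by scaling. Each row has at most $\ell+1$ nonzero coefficients, all equal to $\pm1$. Cramer's rule and Hadamard's inequality give an integer solution whose entries have $O(d)$ bits. Admissible sets have equal cardinality, so a shift makes the entries nonnegative. Replace $(a,g)$ by this solution.

**Reduction to equations.** Following [17], put

$$E_t(I):=\sum_{i\in I}\lfloor a_i/2^t\rfloor-\lfloor g/2^t\rfloor.$$

If $E_t(I)\ge1$, then $a(I)>g$. Conversely, suppose that $a(I)>g$. Then $E_0(I)\ge1$, and $E_t(I)=0$ for all $t$ beyond $O(d)$. Since $E_t\le2E_{t+1}+\ell$, the last positive value lies in $[\ell]$. It therefore suffices to intersect the $O(d)$ polytopes

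$$P_{t,\mu}:=\{z\in\mathcal Z:\ u(I)\ge1\text{ for all admissible $I$ with }E_t(I)=\mu\},\qquad\mu\in[\ell].$$

**Reduction to congruences.** We hash by primes, as in [12]. For a prime $q$, define $P^q\subseteq P_{t,\mu}$ by imposing $u(I)\ge1$ for all admissible $I$ with $E_t(I)\equiv\mu\pmod q$.

These sets $I$ are the source–sink paths of an acyclic graph with $O(dq)$ arcs. Its states record the current index, the number of chosen indices, and the residue. Choosing index $i$ has length $u_i$, and skipping it has length $0$. Shortest-path potentials then describe $P^q$ with $O(dq)$ inequalities.

Fix $z\in P_{t,\mu}$. At most $j+2k\le3k+\ell$ indices have $u_i<1/2$, and a set with $u(I)<1$ contains at most one other index. So there are $O(k^{\ell-1}d)$ admissible sets with $u(I)<1$. For each of them, $E_t(I)-\mu$ is nonzero and has $O(d)$ prime divisors. Thus $z\in P^q$ for one of the first $O(k^{\ell-1}d^2)$ primes, each of which is $O(k^{\ell-1}d^2\log d)$.

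Hence $P_{t,\mu}$ is the convex hull of the union of these polytopes $P^q$. By Balas's theorem [6] (see also [8]), such a hull has a linear formulation whose size is at most the sum of the individual sizes plus the number of polytopes. This gives size $O(k^{2\ell-2}d^5\log d)$ for each $P_{t,\mu}$. Summing over the $O(d)$ pairs $(t,\mu)$ completes the proof. ∎
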